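# Global Approximate Controllability of the Cubic Schrödinger Equation in a Generic Trap by a Spatially Uniform Imaginary Potential

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the cubic Schrödinger equation, without gradient term or source, in a bounded domain of dimension at most three. The only control is an imaginary potential $iv(t)$ that does not depend on the space variable. In the linear equation this control merely rescales the solution. We prove that, for a generic fixed trapping potential, the cubic term turns it into a control of the whole wave function. If the cubic coefficient has positive imaginary part and nonzero real part, one control steers the Dirichlet and Neumann solutions simultaneously from any nonzero $W_2^2$ data arbitrarily close in $L_2$ to any two targets. If the coefficient is real and nonzero, the same holds in $W_2^2$ for targets with the initial ratio of masses, with bounds on the control that are independent of the accuracy. The control time is not prescribed. For a non-resonant spectrum we obtain a necessary and sufficient condition for these properties.

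**Keywords:** Schrödinger equation, Approximate controllability, Complex potential, Nonlinear damping

## Introduction

Salmanov (2020, 2025) studied an optimal control problem for two cubic Schrödinger equations with nonlinear damping, one with the Dirichlet condition and one with the Neumann condition. Both contain the same control, a complex potential $v_0(t)+iv_1(t)$, and the criterion measures the distance between the two solutions. Those papers establish the existence of a minimizer and a necessary condition. They leave open what such a control can achieve. One might expect very little: in the homogeneous linear equation it multiplies the solution by a scalar and cannot change its shape.

Controllability by potentials that vary in space is much better understood. For linear equations, Chambrion et al. (2009) proved approximate controllability under non-resonance and connectedness conditions, and Mason and Sigalotti (2010) showed that these conditions are generic. For the cubic equation, local exact results in one dimension are due to Beauchard and Laurent (2010) and, with a moving wall, to Beauchard et al. (2015). Duca and Nersesyan (2025) obtained small-time approximate transitions between eigenstates on tori. Global small-time results followed for the logarithmic equation (Beauchard et al., 2025) and for polynomial nonlinearities on tori (Buffe et al., 2026; Nersesyan, 2026a, 2026b).

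All these works concern conservative equations, and their controls have a spatial profile. A uniform gain or loss is instead equivalent to modulating the strength of the nonlinearity. In the conservative case this is known in physics as Feshbach resonance management (Kevrekidis et al., 2003), and it has been proposed for producing transitions between modes (Brito da Silva & de Lima, 2019). We know of no controllability theorem for it.

This paper proves global approximate controllability, in large time, using only the real function $v_1(t)$. We take the gradient term and the sources to be zero, and impose two spectral conditions on the fixed potential. Theorem 1 treats nonlinear damping and covers every cubic coefficient allowed by Salmanov (2025). Theorem 2 treats the focusing and defocusing conservative equations. Theorem 3 shows that the two conditions are generic and that the second is necessary.

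The main difficulty is that nonlinear damping is irreversible. We use it to project the state onto the functions of modulus one, where the motion turns out to be reversible and every such function can be approached. We then hide the target inside an oscillating function of modulus one, focus the unwanted waves onto small sets, and let the damping absorb them.

Several tools are borrowed. Generating phase rotations from a non-resonant spectrum follows Chambrion et al. (2009). Short strong pulses and convexification are standard in geometric control (Agrachev & Sarychev, 2005; Duca & Nersesyan, 2025). The Möbius flow (7) is familiar from coupled oscillators (Marvel et al., 2009), and Lemma 5 uses the classical lens transformation. The continuation argument in Theorem 3 follows Teytel (1999), Mason and Sigalotti (2010), and Privat and Sigalotti (2010).

## Method

Let $D\subset\mathbb R^n$, $n\le3$, be a bounded domain with $C^2$ boundary $\Gamma$, and let $a\in L_\infty(D)$ be real. Consider the system

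$$i\frac{\partial\psi_p}{\partial t}+\Delta\psi_p-a(x)\psi_p+iv(t)\psi_p+a_2|\psi_p|^2\psi_p=0,\qquad p=1,2, \tag{1}$$

$$\psi_p(x,0)=\varphi_p(x),\qquad \psi_1|_\Gamma=0,\qquad \frac{\partial\psi_2}{\partial\nu}\Big|_\Gamma=0, \tag{2}$$

where $a_2\in\mathbb C$ and the control $v$ is real.

We regard a pair $w=(w_1,w_2)$ as one function on the disjoint union $X=D_1\sqcup D_2$ of two copies of $D$. Norms without a subscript are $L_2$ norms. Let $H=H_1\oplus H_2$, where $H_p=-\Delta+a$ carries the boundary condition in (2). Its domain $W$ is equipped with the graph norm, which is equivalent to the $W_2^2$ norm. Since $n\le3$, the space $W$ embeds into the bounded continuous functions and is closed under products and conjugation. Thus

$$F(w)=ia_2|w|^2w$$

is a continuous cubic map of $W$ into itself.

Let $e_j$, $j\in J=J_1\sqcup J_2$, be a real orthonormal eigenbasis of $H$, with eigenvalues $\lambda_j$, where $J_p$ indexes the eigenfunctions of $H_p$. Put

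$$c_j(w)=\int_X we_j\,dx,\qquad Q_{jklm}=\int_X e_je_ke_le_m\,dx .$$

For finite $K\subset J$, let $E_K$ be the complex span of the $e_j$, $j\in K$. We call $w$ *$K$-active* if $c_j(w)\ne0$ for all $j\in K$. An index $m$ is *coupled* to a set $K$ if $Q_{jklm}\neq0$ for some $j,k,l\in K$. A set is *closed* if it contains every index coupled to it. Our conditions are:

**(A)** The numbers $\lambda_j$, $j\in J$, are linearly independent over $\mathbb Q$.

**(B)** For $p=1,2$, the only closed subsets of $J_p$ are $\varnothing$ and $J_p$.

Under (B), a finite set meeting both $J_1$ and $J_2$ can be enlarged to contain any given finite set by adding coupled indices one at a time. Indeed, the union of all such enlargements is closed.

**Definition 1.** A solution of (1), (2) is a function $\psi\in C([0,T];W)$ satisfying the corresponding Duhamel formula. A state is *reachable* from $\varphi$ if it equals $\psi(T)$ for some $T>0$ and some control for which the solution exists on $[0,T]$.

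Solutions are unique, and for continuous $v$ they belong to $C^1([0,T];L_2)$. The substitution $\psi=\sqrt g\,u$, with $g(t)=\exp(-2\int_0^tv\,ds)$, gives

$$\dot u=-iHu+g(t)F(u),\qquad u(0)=\varphi. \tag{3}$$

We use four standard facts.

**(F1)** By Gronwall's inequality, a solution of (3) on $[0,T]$ persists, and changes continuously in $C([0,T];W)$, under small changes of $\varphi$ in $W$ and of $g$ in $L_1$. In particular, piecewise constant controls can be replaced by controls in $C_0^\infty(0,T)$ with arbitrarily small error.

**(F2)** For $\theta\in(\mathbb R/2\pi\mathbb Z)^J$ put $U_\theta w=\sum e^{i\theta_j}c_j(w)e_j$. These operators are unitary on $L_2$ and on $W$. Under (A), Kronecker's theorem shows that each $U_\theta$ is a strong limit, in both spaces, of operators $e^{-itH}$ with $t\to+\infty$. Since the $e_j$ are real, the orbit $\{U_\theta w\}$ contains the functions obtained by conjugating either or both components of $w$.

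**(F3)** Let $\mathcal C$ be a closed subset of a Banach space, and let $\dot w=Z(w)$ on $[0,t_1]$, with $w(0)\in\mathcal C$ and $Z$ Lipschitz on bounded sets. Suppose that $\operatorname{dist}(z+sZ(z),\mathcal C)\le Cs^2$ for small $s>0$, uniformly for $z\in\mathcal C$ near the trajectory. Then $w(t_1)\in\mathcal C$. This is the convergence of Euler's method with an $O(s^2)$ correction at each step.

**(F4)** A nonzero eigenfunction of $H_p$ is nonzero almost everywhere in $D$ (de Figueiredo & Gossez, 1992; Jerison & Kenig, 1985).

## Approximate Controllability of the Equations with Nonlinear Damping

**Theorem 1.** *Assume (A), (B), $\operatorname{Im}a_2>0$ and $\operatorname{Re}a_2\ne0$. Let $\varphi\in W$ with $\varphi_1\ne0$ and $\varphi_2\neq0$. For any $y_1,y_2\in L_2(D)$ and $\varepsilon>0$, there are $T>0$ and a real control $v\in C_0^\infty(0,T)$ such that the solution of (1), (2) exists on $[0,T]$ and*

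$$\|\psi_1(T)-y_1\|+\|\psi_2(T)-y_2\|<\varepsilon .$$

Let $\mathcal R$ be the $L_2$ closure of the set of states reachable from $\varphi$ with piecewise constant controls. By (F1), it suffices to prove that $\mathcal R=L_2(X)$. Set $\beta=\operatorname{Re}a_2/\operatorname{Im}a_2\neq0$, and define the pointwise maps

$$N_\tau z=z(1+\tau|z|^2)^{(-1+i\beta)/2}\quad(\tau>0),\qquad P^\pm z=z|z|^{-1\pm i\beta},\quad P^\pm0=0 .$$

Differentiation and Taylor's formula give, with $L=2+|\beta|$,

$$|N_\tau z-N_\tau z'|\le L|z-z'|,\qquad |N_\tau z|\le\tau^{-1/2},\qquad |N_\tau z-z|\le C\tau|z|^3. \tag{4}$$

**Lemma 1.** *The set $\mathcal R$ is invariant under multiplication by positive numbers and under $U_\theta$, $N_\tau$ and $P^\pm$. The sign in $P^\pm$ may be chosen separately on $D_1$ and $D_2$.*

**Proof.** Let $\mathcal A$ be the closure of the reachable set in $W$, and let $w\in\mathcal A$. Apply the control $-\delta^{-1}\log r$ for time $\delta$. The coefficient $g$ stays between $1$ and $r^2$, so the final state tends to $rw$ as $\delta\to0$. By (F1), $rw\in\mathcal A$.

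Now multiply by $r$, use the zero control for time $s$, and divide by $r$. The result is the solution $u(s)$ of (3) with $g=r^2$ and $u(0)=w$, whenever this solution exists. Letting $r\to0$ gives $e^{-isH}w\in\mathcal A$. Hence $U_\theta w\in\mathcal A$ by (F2).

Next let $r\to\infty$. The function $\tilde u(\sigma)=u(\sigma/r^2)$ satisfies $\tilde u'=-ir^{-2}H\tilde u+F(\tilde u)$. The limit equation $\tilde u'=F(\tilde u)$ has the global $W$-valued solution $N_{2\sigma\operatorname{Im}a_2}w$. The operators $e^{-i\sigma H/r^2}$ tend to the identity uniformly on compact subsets of $W$, for bounded $\sigma$. Duhamel's formula and Gronwall's inequality therefore give existence for large $r$ and convergence to that solution. Thus $N_\tau w\in\mathcal A$.

All these maps are continuous on $L_2$, so they preserve $\mathcal R$. By dominated convergence,

$$\tau^{(1-i\beta)/2}N_\tau w\to P^+w\quad\text{in }L_2\qquad(\tau\to\infty).$$

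Constant phases are among the $U_\theta$, so $P^+$ preserves $\mathcal R$. Conjugating a component before and after $P^+$ replaces $P^+$ by $P^-$ on that component, and is allowed by (F2). ∎

Let

$$\mathcal U=\{u:\ |u|=1\text{ a.e. in }X\},\qquad \mathcal R_1=\mathcal R\cap\mathcal U. \tag{5}$$

For bounded $f$, consider in $L_\infty(X)$ the equation

$$\dot u=Y_f(u):=f-\bar fu^2. \tag{6}$$

On $\mathcal U$ we have $Y_f(u)=2iu\operatorname{Im}(\bar uf)$, so the equation preserves $\mathcal U$. For $f$ independent of time, its flow is

$$\Phi_f^tu=\frac{u+b}{1+\bar bu},\qquad b=\frac f{|f|}\tanh(t|f|), \tag{7}$$

with $b=0$ where $f=0$.

**Lemma 2.** *Let $K$ be finite, and let $u(t)$ solve (6) with piecewise constant $f(t)\in E_K$. If $u(0)\in\mathcal R_1$ and $u(t)$ is $K$-active for all $t\in[0,t_1]$, then $u(t_1)\in\mathcal R_1$.*

**Proof.** For $u\in\mathcal U$ and $h$ small in $L_\infty$,

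$$P^\pm(u+h)=u+iu\operatorname{Im}\big((1\pm i\beta)\bar uh\big)+O(\|h\|_\infty^2).$$

If the real vector $\theta$ is supported in $K$, then $U_{s\theta}u-u=is\sum_{K}\theta_jc_j(u)e_j+O(s^2)$ in $L_\infty$. For two such vectors $\theta^\pm$ it follows that

$$P^-U_{s\theta^-}P^+U_{s\theta^+}u=u+sY_f(u)+O(s^2), \tag{8}$$

$$f=\frac i2\sum_{j\in K}\big[(1+i\beta)\theta_j^++(1-i\beta)\theta_j^-\big]c_j(u)e_j .$$

Since $\beta\ne0$, the numbers $1\pm i\beta$ form a real basis of $\mathbb C$. Hence every $f\in E_K$ arises in this way when $u$ is $K$-active. Near the given trajectory the $|c_j(u)|$ are bounded below, so the required $\theta^\pm$ are bounded and the error in (8) is uniform.

For $u\in\mathcal R_1$ and small $s$, the left side of (8) lies in $\mathcal R_1$ by Lemma 1. Apply (F3) on each interval where $f$ is constant. ∎

**Lemma 3.** *Let $u\in\mathcal R_1$ be $K$-active, and let $m$ be coupled to $K$. There are arbitrarily small $f\in E_K$ such that $\Phi_f^1u$ belongs to $\mathcal R_1$ and is $(K\cup\{m\})$-active.*

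**Proof.** For small $f$, the trajectory remains $K$-active and Lemma 2 applies. Suppose that $c_m(\Phi_f^1u)=0$ for all small $f\in E_K$. By (7),

$$\Phi^1_{e^{i\alpha}f}u=(u+e^{i\alpha}b)\sum_{k\ge0}(-e^{-i\alpha}\bar bu)^k .$$

The coefficient of $e^{i\alpha}$ in this Fourier series is $b$. Hence $c_m(b)=0$ for all small $f$. Since $b=f-\frac13|f|^2f+O(|f|^5)$, we obtain $c_m(|f|^2f)=0$ for every $f\in E_K$. Polarization gives $Q_{jklm}=0$ for all $j,k,l\in K$, a contradiction. ∎

**Lemma 4.** $\mathcal R_1=\mathcal U$.

**Proof.** *Step 1: a starting point.* For each $p$, choose $j\in J_p$ with $c_j(\varphi)\ne0$, and replace $\varphi_p$ by

$$w_p=\varphi_p+(e^{i\alpha}-1)c_j(\varphi)e_j .$$

Then $w\in\mathcal R\cap W$. By (F4), the zero sets for different $\alpha$ are disjoint up to null sets, so all but countably many of them are null. Also $e_j$ is not constant, since otherwise $\{j\}$ would be closed. We may therefore choose $\alpha$ so that $w_p$ is nonconstant and nonzero almost everywhere.

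At least one of $(P^+w_p)^2$ and $(P^-w_p)^2$ is nonconstant on $\{w_p\ne0\}$. Otherwise their quotient $|w_p|^{4i\beta}$ would be constant there. The continuous function $|w_p|$ would then have countable range and so be constant. This would force $w_p^2$, and hence $w_p$, to be constant.

Choosing the signs accordingly, we obtain $u_0\in\mathcal R_1$ and four points $x_p,x_p'\in D_p$, $p=1,2$, such that

$$u_0\text{ is continuous near these points},\qquad u_0(x_p)^2\ne u_0(x_p')^2. \tag{9}$$

*Step 2: a path towards the target.* Fix $z\in\mathcal U$ and $\varepsilon>0$. Choose a finite combination $f$ of eigenfunctions that vanishes at the four points and satisfies $\|f-z\|<\varepsilon$. To do so, first approximate $z$ by a function in $W$ vanishing at those points. Approximate that function in $W$ by finite combinations, and correct the four small values using fixed finite combinations.

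The function $u_0$ has a nonzero coefficient in each $J_p$. By (B) and repeated use of Lemma 3, there are a finite $K$ with $f\in E_K$ and a $K$-active $u_1\in\mathcal R_1$. The maps (7) used here have continuous coefficients and can be taken arbitrarily close to the identity. Thus $u_1$ still satisfies (9).

After multiplying $f$ by a suitable unimodular constant close to $1$, we also have $u_1\ne-f/|f|$ almost everywhere on $\{f\ne0\}$. Put $u(t)=\Phi_f^tu_1$. By (7), $u(t)$ converges almost everywhere as $t\to\infty$, to $f/|f|$ where $f\neq0$ and to $u_1$ elsewhere. The limit differs from $z$ pointwise by at most $2|f-z|$. It therefore suffices to prove that $u(t_1)\in\mathcal R_1$ for each $t_1>0$.

*Step 3: avoiding the zeros of the coefficients.* Since $f$ vanishes at the four points, $u(t)$ satisfies (9) for all $t$. By (F4),

$$\zeta_j(t):=\int_Xu(t)^2e_j^2\,dx\quad\text{satisfies}\quad|\zeta_j(t)|<1. \tag{10}$$

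For $j\in K$, the function $c_j(u(t))$ is real analytic and nonzero at $t=0$. So there are only finitely many pairs $(j,t_*)$ with $j\in K$, $0<t_*\le t_1$ and $c_j(u(t_*))=0$. Let $q$ be their number. If $q=0$, Lemma 2 applies directly.

Otherwise, for each pair add to $f$ the term

$$\eta_*\,\delta^{-1}\mathbf 1_{[t_*-2\delta,\,t_*-\delta]}(t)\,e_j,\qquad \eta_*\in\mathbb C .$$

Collect these parameters into $\eta\in\mathbb C^q$, and let $u(t;\eta)$ solve the perturbed equation (6) with initial value $u_1$.

For small $\delta$, the map $(t,\eta)\mapsto c_j(u(t;\eta))$ is smooth near $(t_*,0)$. By the variational equation, its derivative there with respect to $\eta_*$ tends, as $\delta\to0$, to the real-linear map

$$\eta_*\mapsto\eta_*-\zeta_j(t_*)\bar\eta_* .$$

This map is invertible by (10). Fix $\delta$ small enough for all $q$ pairs. Near each $(t_*,0)$, the corresponding zero set is then a submanifold of $\mathbb R\times\mathbb C^q$ of real dimension $2q-1$. Its projection to $\mathbb C^q$ has measure zero. By compactness, no other zeros with $t\in[0,t_1]$ occur for small $\eta$.

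Consequently, for arbitrarily small $\eta$, the path $u(t;\eta)$ is $K$-active throughout $[0,t_1]$. Lemma 2 gives $u(t_1;\eta)\in\mathcal R_1$, and we let $\eta\to0$. ∎

We now leave $\mathcal U$. By Vitali's covering theorem, choose disjoint open balls $O_l\subset X$, with centres $\xi_l$, that cover $X$ up to a null set. Define $\phi_\mu\in\mathcal U$ by

$$\phi_\mu(x)=e^{-i\mu|x-\xi_l|^2/4},\qquad x\in O_l .$$

Let $d(w)$ be the $L_2$ distance from $w$ to $\mathcal R$. By Lemma 1 and (4), for $t\in\mathbb R$ and $r>0$,

$$d(e^{-itH}w)=d(w),\qquad d(rw)=r\,d(w),\qquad d(N_\tau w)\le L\,d(w). \tag{11}$$

**Lemma 5.** *For $m\ge1$ and $\chi_0,\dots,\chi_m\in L_2(X)$,*

$$\limsup_{\mu\to\infty}d\Big(\sum_{k=0}^{m-1}\chi_k\phi_\mu^k\Big)\le L\limsup_{\mu\to\infty}d\Big(\sum_{k=0}^{m}\chi_k\phi_\mu^k\Big).$$

**Proof.** Since $d$ is Lipschitz, we may assume that each $\chi_k$ is smooth and compactly supported in finitely many of the balls. Let $\chi\in C_0^\infty(O_l)$, and place the origin at $\xi_l$. While $\ell=1-k\mu t\in(0,1]$, put

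$$Z(t,x)=\ell^{-n/2}\chi(x/\ell)\,e^{-ik\mu|x|^2/(4\ell)} .$$

This function is supported in $O_l$, and

$$(i\partial_t+\Delta)Z=\ell^{-n/2-2}(\Delta\chi)(x/\ell)\,e^{-ik\mu|x|^2/(4\ell)} .$$

Duhamel's formula gives

$$\|e^{-itH}(\chi\phi_\mu^k)-Z(t)\|\le\frac t\ell\|\Delta\chi\|+t\|a\|_\infty\|\chi\|. \tag{12}$$

Take $t=(1-\mu^{-1/2})/(m\mu)$. For every $k\le m$, the error in (12) is $O(\mu^{-1/2})$. For $k<m$ we have $\ell\ge1/m$, so $Z(t)$ is uniformly bounded. For $k=m$ we have $\ell=\mu^{-1/2}$, so its support has measure $O(\mu^{-1/2})$. Thus, in $L_2$,

$$e^{-itH}\sum_{k<m}\chi_k\phi_\mu^k=A+o(1),\qquad e^{-itH}\sum_{k\le m}\chi_k\phi_\mu^k=A+A'+o(1),$$

where $\|A\|_\infty\le C$ and $|\operatorname{supp}A'|=O(\mu^{-1/2})$.

Take $\tau=\mu^{-1/4}$. By (4), the difference $N_\tau(A+A')-A$ is $O(\mu^{-1/4})$ outside the support of $A'$ and $O(\mu^{1/8})$ on it. Its $L_2$ norm is therefore $O(\mu^{-1/8})$. Hence $d(A)\le L\,d(A+A')+o(1)$, and (11) finishes the proof. ∎

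**Proof of Theorem 1.** Let $y\in L_\infty(X)$, and let $s>0$ be small. The function

$$\frac{\phi_\mu+sy}{1+s\bar y\phi_\mu}=sy+\phi_\mu-s\bar y\phi_\mu^2+O(s^2)$$

has modulus one, so it belongs to $\mathcal R$ by Lemma 4. The remainder is uniform in $\mu$. Applying Lemma 5 with $m=2$ and then with $m=1$ gives

$$s\,d(y)=d(sy)\le CL^2s^2 .$$

Letting $s\to0$ shows that $y\in\mathcal R$. Bounded functions are dense in $L_2(X)$, so Theorem 1 follows. ∎

No single bound on the control can serve all targets in Theorem 1. Indeed, the identity

$$\frac d{dt}\|\psi_p\|^2=-2v\|\psi_p\|^2-2\operatorname{Im}a_2\|\psi_p\|_{L_4}^4$$

implies $\|\psi_p(T)\|^2\le\max\{\|\varphi_p\|^2,\ |D|\sup|v|/\operatorname{Im}a_2\}$.

## Approximate Controllability of the Conservative Equations by Bounded Controls

When $a_2$ is real, equation (3) preserves $\|u_1\|$ and $\|u_2\|$. The ratio $\|\psi_1\|/\|\psi_2\|$ is therefore constant. Under (A) and (B), this is the only obstruction.

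**Theorem 2.** *Assume (A), (B) and $a_2\in\mathbb R\setminus\{0\}$. There is a constant $C_0=C_0(D,a,a_2)$ with the following property. Let $\varphi,y\in W$ satisfy $\|y_p\|=\rho\|\varphi_p\|>0$ for $p=1,2$ and some $\rho>0$. Let $\kappa\ge C_0(\|\varphi\|_W+\|y\|_W)^2$. For every $\varepsilon>0$ there are $T>0$ and a real $v\in C^\infty[0,T]$ such that the solution of (1), (2) exists on $[0,T]$ and*

$$|v(t)|\le\kappa,\qquad|v'(t)|\le\kappa^2,\qquad\|\psi(T)-y\|_W<\varepsilon .$$

**Proof.** *Step 1: pulses.* Put $G(t)=\operatorname{sech}\kappa t$. Its Fourier transform is

$$\widehat G(\xi)=\frac\pi\kappa\operatorname{sech}\frac{\pi\xi}{2\kappa}>0 .$$

For $g=sG$, the function $w=e^{itH}u$ satisfies

$$\dot w=sG(t)\,e^{itH}F(e^{-itH}w). \tag{13}$$

Since $\int G\,dt=\pi/\kappa$, there is $c=c(D,a,a_2)>0$ with the following property. Data with $s\|w\|_W^2<c\kappa$, prescribed at $t=0$ or $t=-\infty$, give a global solution with limits at $\pm\infty$. The map $\Sigma_s:w(-\infty)\mapsto w(+\infty)$ is continuous on this ball and preserves the mass of each component. Uniformly on bounded sets,

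$$\Sigma_sw=w+sB(w)+O(s^2),\qquad B(w)=\int_{\mathbb R}G(t)\,e^{itH}F(e^{-itH}w)\,dt. \tag{14}$$

Take $C_0=1/c$ and consider (13) with $s=1$. Let $\varphi^+$ be the limit at $+\infty$ of the solution with $w(0)=\varphi$. Let $y^-$ be the limit at $-\infty$ of the solution with $w(0)=y$. Let $\mathcal S$ be the closure in $W$ of all well-defined products

$$U_{\theta^M}\Sigma_{s_{M-1}}U_{\theta^{M-1}}\cdots\Sigma_{s_1}U_{\theta^1}\varphi^+. \tag{15}$$

It is invariant under the $U_\theta$, and under the $\Sigma_s$ on their domains.

We claim that it suffices to prove $y^-/\rho\in\mathcal S$. Choose a product (15) close to $y^-/\rho$. By (F2), choose times $0=t_0<\dots<t_M=T$ whose gaps tend to infinity, with $e^{-i(t_k-t_{k-1})H}\to U_{\theta^k}$ strongly. Set

$$g(t)=\sum_{k=0}^Ms_kG(t-t_k),$$

where $s_M=\rho^2$ and $s_0\to1$ is determined by $g(0)=1$. Then $|g'|\le\kappa g$ and $|g''|\le\kappa^2g$. Hence $v=-g'/(2g)$ satisfies the stated bounds.

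Cut $[0,T]$ at the midpoints between successive $t_k$. On the piece containing $t_k$, the difference $g-s_kG(\cdot-t_k)$ tends to zero in $L_1$. On that piece use the variable $e^{i(t-t_k)H}u$. Passing to this variable from the preceding one applies $e^{-i(t_k-t_{k-1})H}$. By Gronwall's inequality, the solution exists for large gaps and reproduces (15) in the limit. The final half-pulse then takes it close to $y/\rho$. Since $g(T)\to\rho^2$, the claim follows.

*Step 2: transfer of mass between two modes.* Write $B^\theta=U_\theta^{-1}BU_\theta$. Compose maps $U_\theta^{-1}\Sigma_{s\gamma}U_\theta$ with positive weights $\gamma$ summing to one, and use (14). Passing to limits of convex combinations gives

$$\operatorname{dist}_W\Big(w+s\int B^\theta(w)\,d\sigma(\theta),\ \mathcal S\Big)\le Cs^2 \tag{16}$$

for small $s$. This holds uniformly over probability measures $\sigma$ on the torus and over $w$ in bounded subsets of $\mathcal S$.

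For a finite combination $w=\sum c_ke_k$,

$$c_q(B^\theta(w))=ia_2\sum_{k,l,r}\widehat G(\lambda_k-\lambda_l+\lambda_r-\lambda_q)\,Q_{klrq}\,e^{i(\theta_k-\theta_l+\theta_r-\theta_q)}c_k\bar c_lc_r. \tag{17}$$

Fix distinct $j,m\in J_p$, and take $d\sigma=(1\pm\sin(2\theta_j-2\theta_m))\,d\theta$, where $d\theta$ is Haar measure. Integrating (17), and extending to $w\in W$ by continuity, gives

$$c_q\Big(\int B^\theta(w)\,d\sigma\Big)=i\omega_qc_q\pm\gamma_{jm}\big(\delta_{qj}c_m^2\bar c_j-\delta_{qm}c_j^2\bar c_m\big), \tag{18}$$

where

$$\omega_q=\frac{\pi a_2}\kappa\int_Xe_q^2\Big(2\sum_l|c_l|^2e_l^2-|c_q|^2e_q^2\Big)dx,\qquad \gamma_{jm}=\frac{a_2}2\widehat G(2\lambda_j-2\lambda_m)\,Q_{jjmm}.$$

By (F4), $\gamma_{jm}\ne0$. The $\omega_q$ are real, and they are bounded uniformly in $q$ because

$$\sum_l|c_l|^2e_l(x)^2=\int|U_\theta w(x)|^2\,d\theta\le C\|w\|_W^2 .$$

Applying $U_{-s\omega}$ in (16) therefore removes the first term of (18) at a cost $O(s^2)$. By (F3), $\mathcal S$ is invariant under the flow of the second term, with either sign.

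For $c_j=r\cos\alpha$ and $c_m=r\sin\alpha$, this flow is

$$\dot r=0,\qquad\dot\alpha=\mp\gamma_{jm}r^2\sin\alpha\cos\alpha .$$

Thus, if $w\in\mathcal S$ and $c_jc_m\ne0$, we may replace $(c_j,c_m)$ by any pair with the same value of $|c_j|^2+|c_m|^2$ and remain in $\mathcal S$. Here we use the rotations $U_\theta$ and, for the endpoints, the closedness of $\mathcal S$.

*Step 3: reaching all modes.* For finite $K$ meeting both $J_1$ and $J_2$, put

$$\mathcal M_K=\{w\in E_K:\ \|w_p\|=\|\varphi_p\|,\ p=1,2\}.$$

If $\mathcal S$ contains a $K$-active element, then $\mathcal M_K\subset\mathcal S$. To see this, move the mass of each mode outside $K$, one at a time, into a fixed mode of $K$ in the same component. The resulting sequence converges in $W$ to a $K$-active element of $\mathcal M_K$. Finitely many further transfers reach every $K$-active element of $\mathcal M_K$, and these are dense in it.

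Suppose now that $\mathcal M_K\subset\mathcal S$ and that $m\notin K$ is coupled to $K$. By (17) and the positivity of $\widehat G$, the function $c_m(B(w))$ is a nonzero homogeneous polynomial on $E_K$, depending on only one component. It is therefore nonzero at some $K$-active $w\in\mathcal M_K$. By (14), $\Sigma_sw$ is $(K\cup\{m\})$-active for small $s$. Hence $\mathcal M_{K\cup\{m\}}\subset\mathcal S$.

Starting from $\varphi^+$ and using (B), we conclude that $\mathcal S$ contains every $w\in W$ with $\|w_p\|=\|\varphi_p\|$ for $p=1,2$. In particular, it contains $y^-/\rho$. This completes the proof of Theorem 2. ∎

Taking $\rho=1$ in this proof also shows that equation (3) is approximately controllable, at fixed masses, by the positive coefficient $g(t)$. This is the Feshbach control problem.

## Genericity and Necessity of the Spectral Conditions

**Theorem 3.** *Let $\mathcal Y$ be the space of real functions in $L_\infty(D)$, or in $C^k(\overline D)$ for some integer $k\ge0$. Conditions (A) and (B) hold for a residual, and hence dense, set of $a\in\mathcal Y$. If (B) fails, the conclusions of Theorems 1 and 2 fail for some initial data and targets.*

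**Proof.** *Necessity of (B).* Let $K$ be a nonempty proper closed subset of $J_p$, and let $E\subset L_2(D)$ be the closed span of the $e_j$, $j\in K$. The linear flow and the cubic map both preserve the elements of $W$ whose $p$-th component lies in $E$. If $\varphi_p\in E$, then $\psi_p(t)$ stays orthogonal to every $e_m$ with $m\in J_p\setminus K$, whatever the control.

*Genericity of (B).* Keep $K$ and $E$ as above, and let $\Pi$ be the orthogonal projection onto $E$. It commutes with $H_p$. It also commutes with multiplication by $e_ke_l$ for $k,l\in K$, since this bounded self-adjoint operator preserves $E$.

Fix $e=e_j$ with $j\in K$. The functions $e^3$ and $e^5$ lie in $E$ and in the domain of $H_p$, and

$$H_p(e^3)=(3\lambda_j-2a)e^3-6e|\nabla e|^2,\qquad H_p(e^5)=(5\lambda_j-4a)e^5-20e^3|\nabla e|^2 .$$

Therefore

$$10e^2H_p(e^3)-3H_p(e^5)=(15\lambda_j-8a)e^5,$$

and so $ae^5\in E$. For $k\in K$, multiplication by $ee_k$ gives $e^6ae_k\in E$. Hence $e^6(1-\Pi)(ae_k)=0$, and (F4) yields $ae_k\in E$. Thus $\Pi$ commutes with multiplication by $a$, and consequently with the Laplacian $H_p-a$.

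The positive ground state $h_0$ of this Laplacian is simple, so it lies in $E$ or in $E^\perp$. For every eigenspace $V$ of the Laplacian, that same subspace contains the projections onto $V$ of

$$ah_0,\ a^2h_0,\ \dots,\ a^rh_0,\qquad r=\dim V .$$

The determinant of these $r$ projections is a continuous polynomial in $a\in\mathcal Y$.

This polynomial is not identically zero. Choose points $x_1,\dots,x_r$ at which evaluation is injective on $V$. Let $a=l$ on a small ball around $x_l$, and $a=0$ elsewhere. The resulting matrix is the product of a Vandermonde matrix and an invertible matrix, and it remains invertible after a slight smoothing of $a$.

Hence, for a residual set of $a$, all these determinants are nonzero. For such $a$, one of $E$ and $E^\perp$ must be the whole space, a contradiction. This proves that (B) is generic.

*Genericity of (A).* Let $\lambda_{p,j}(a)$ be the eigenvalues of $H_p$ in increasing order, counted with multiplicity. By Baire's theorem, it suffices to show that a nontrivial integer combination

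$$\Lambda(a)=\sum_{p=1}^2\sum_{j=1}^Nk_{p,j}\lambda_{p,j}(a)$$

cannot vanish on an open set. Suppose it vanishes near $a^0$. We first show that $\Lambda(a^1)=0$ for every $a^1\in\mathcal Y$.

Let $e,e'$ be real orthonormal eigenfunctions of $H_p$ with the same eigenvalue $\lambda_{p,j}(a)$, $j\le N$. Every nontrivial real combination of $e^2-e'^2$ and $ee'$ is a product of two nonzero eigenfunctions. By (F4), these two functions are linearly independent.

As $a$ ranges over the segment $[a^0,a^1]$, such pairs form a compact set in $L_2\times L_2$. We can therefore choose a finite-dimensional subspace $\mathcal Y_0\ni a^1-a^0$ and a convex open neighbourhood $\mathcal O$ of the segment in $a^0+\mathcal Y_0$ such that

$$h\mapsto\Big(\int_Dh(e^2-e'^2)\,dx,\ \int_Dhee'\,dx\Big) \tag{19}$$

maps $\mathcal Y_0$ onto $\mathbb R^2$ for all such pairs with $a\in\mathcal O$.

Near a point where $\lambda_{p,j}$ has multiplicity $r\ge2$, analytic perturbation theory (Kato, 1995) represents the eigenvalue cluster by an analytic real symmetric $r\times r$ matrix $M(a)$. Its derivative at that point, in the direction $h$, has entries $\int he_ke_l\,dx$. Nearby points with the same multiplicity satisfy $M_{11}=M_{22}$ and $M_{12}=0$. By (19), they lie in a submanifold of codimension two.

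Thus the closed subset of $\mathcal O$ on which some $\lambda_{p,j}$, $j\le N$, is multiple is covered by countably many submanifolds of codimension two. Its complement is connected and dense, and $\Lambda$ is analytic there. It follows that $\Lambda(a^1)=0$. Eigenvalues are continuous under bounded almost everywhere convergence of potentials, so $\Lambda$ vanishes for every real $a\in L_\infty(D)$.

Now choose open sets $\Omega_l\subset D$ with disjoint closures. Let $a$ equal a constant $t_l$ on $\Omega_l$ and $R$ elsewhere, and let $R\to+\infty$. By monotone convergence of quadratic forms and compactness, the eigenvalues converge to those of the form restricted to functions vanishing outside $\bigcup\Omega_l$. This spectrum is the union of the spectra of the separate wells, and it still satisfies the relation $\Lambda=0$.

First take $N$ balls compactly contained in $D$. Each has a simple lowest eigenvalue and contributes the same spectrum for $p=1$ and $p=2$. By choosing the $t_l$, we can prescribe the first $N$ eigenvalues arbitrarily, in increasing order, within a short interval. Hence $k_{1,j}+k_{2,j}=0$ for all $j$. Reducing $N$ if necessary, assume $k_{1,N}\neq0$.

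Finally take $N-1$ interior balls and the well $D\cap O$, where $O$ is a small ball centred on $\Gamma$. The lowest eigenvalue $s$ of this last well for $p=2$ is strictly smaller than its lowest eigenvalue for $p=1$. Otherwise the Dirichlet minimizer would also be a Neumann minimizer. Its extension by zero would then solve a Helmholtz equation in $O$ and vanish on an open set, which is impossible.

Place the lowest eigenvalue of each interior ball just below $s$, with its second eigenvalue above $s$. Then $\lambda_{1,j}=\lambda_{2,j}$ for $j<N$, while $\lambda_{2,N}=s<\lambda_{1,N}$. Therefore

$$\Lambda=k_{1,N}(\lambda_{1,N}-\lambda_{2,N})\ne0 .$$

This contradiction completes the proof of Theorem 3. ∎

## Conclusion

For a generic trap, and in the absence of gradient and source terms, one spatially uniform gain or loss approximately controls the cubic Schrödinger equation in large time. Under (A), condition (B) is necessary and sufficient in both of the cases treated.

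When $\operatorname{Im}a_2>0$ and $\operatorname{Re}a_2\ne0$, the Dirichlet and Neumann solutions can be driven towards independent targets. In particular, they can be made to agree, to any accuracy, with any prescribed common profile at the final time. Damping thus removes an obstruction, since for real $a_2$ the ratio of their masses cannot be changed. The same proofs apply to a single equation with either boundary condition, with (A) and (B) imposed only on its operator.

## Recommendations

Three questions remain open here. The first is whether the control time can be prescribed; our use of Kronecker's theorem gives no bound on it. The second is whether Theorem 1 holds with a nonzero gradient term, or with $\operatorname{Re}a_2=0$. Lemma 2 needs two distinct maps $P^\pm$, and our construction of them uses both real eigenfunctions and $\operatorname{Re}a_2\ne0$. The third is to describe the reachable set when the spectrum is resonant.
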